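\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thick}{\mathrm{th}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Conformal calibration guarantees remain exact\\ under unknown covariate-dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
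\maketitle

\begin{abstract}
A conformal predictive system is a band of distribution functions that contains a calibrated forecast. Allen et al.\ (2025) obtain such a band from every in-sample calibrated regression procedure, provided that the training outcomes are fully observed. We prove the same conclusion for right-censored outcomes whose censoring mechanism is unknown and depends on the covariates. It suffices that the censoring hazard is an unknown, time-varying linear combination of known features, or lies within a known distance of one. Probabilistic, isotonic and auto-calibration all hold exactly, at every sample size, and the original theorem is the case without censoring. The proof overrules a few randomly chosen censoring events, with probabilities derived from a hat matrix, so that the unknown coefficients cancel from the conditional law of the test point. For regular designs and additive hazards, conformal binning has expected thickness $O(1/n)$, which is optimal, and conformal isotonic distributional regression has expected pointwise width $O(n^{-1/2})$. Cox censoring with unknown bounded parameters costs only logarithmic factors. A lower bound shows that some restriction on the censoring mechanism is unavoidable.
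\end{abstract}

\section{Introduction}

A probabilistic forecast for a real-valued outcome assigns a probability to every event involving that outcome. These probabilities can only be taken at face value if the forecast is calibrated. There is a hierarchy of such requirements \citep{GneitingResin2023,ArnoldZiegel2025}. Probabilistic calibration, at the weak end, amounts to marginal coverage of prediction intervals. Auto-calibration, at the strong end, asks that the forecast be the conditional law of the outcome given the forecast.

Conformal predictive systems \citep{Vovk2019} achieve calibration in finite samples by issuing a band of distribution functions. The main theorem of \citet{Allen2025} gives a general recipe for such bands. One adds the test covariate to the training data with each possible outcome, refits a regression procedure, and takes the envelope of the fits. If the data are exchangeable and the procedure is calibrated in-sample, then the envelope contains a forecast with the same type of calibration out-of-sample. The argument has its roots in Venn prediction \citep{VovkPetej2014}, and \citet{vanderLaanAlaa2025} develop it for point forecasts.

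This recipe needs every training outcome. When the outcome is a duration, such as a survival time or a length of hospital stay, some outcomes are typically right-censored, at an unknown rate that varies with the covariates. The uncensored observations then form a biased sample. \citet{JonkersZiegel2026}, building on \citet{Tibshirani2019}, extend the theorem of \citet{Allen2025} to distribution shifts with known weights. For unknown weights, they take a further envelope over a confidence region. The calibrated forecast then lies in the band at the confidence level of that region, and the band inherits the estimation error of the weights.

Unknown weights are also the main obstacle in conformal survival analysis. \citet{Candes2023} obtain finite-sample coverage when every censoring time is recorded and the censoring is completely independent or has a known mechanism. For general right censoring, the coverage guarantees of \citet{Yi2025}, \citet{SesiaSvetnik2025} and \citet{YangZhao2026} are asymptotic or contain an error term for the fitted models. \citet{Jain2026} obtain asymptotic calibration guarantees using isotonic regression, and \citet{Bladt2026} extend isotonic distributional regression (IDR) to censored data. Without covariates, predictive bands for censored data go back to \citet{BerlinerHill1988} and \citet{CoolenYan2004}. None of these works gives exact isotonic calibration or auto-calibration under an unknown covariate-dependent censoring mechanism.

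We show that all three parts of the theorem of \citet{Allen2025} hold in this situation, for every in-sample calibrated procedure, with no error term and no failure probability. The censoring hazard may follow the additive model of \citet{Aalen1989}, with arbitrary covariates and arbitrary unknown coefficient functions. It may also deviate from this model by a known amount, even in a way that depends on the outcome. The covariate-outcome pairs only need to be exchangeable. Without censoring, our band is exactly that of \citet{Allen2025}.

Conditional notions of calibration consist of equalities, so a conservative bound on coverage does not establish them. We instead construct a random weighted empirical distribution, given which the test point is \emph{exactly} a draw from that distribution. In the additive model, its weights do not involve the unknown hazard. Conditioning on randomized partial information is an established device in conformal prediction \citep{HoreBarber2025,BarberTibshirani2025}. What is new here is a randomization that eliminates the censoring mechanism. For regular designs it alters only a bounded number of observations on average. The bands can therefore have thickness of order $1/n$, although the hazard itself can only be estimated at the rate $n^{-1/2}$.

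Section \ref{sec:main} describes the construction and states the main theorem. Section \ref{sec:examples} derives explicit bands for conformity measures, binning and IDR. Upper and lower bounds on the thickness are given in Section \ref{sec:thick}, and Section \ref{sec:disc} concludes. Proofs are deferred to Appendix \ref{app:proofs}.

\section{Conformalizing probabilistic predictions under censoring}\label{sec:main}

\subsection{Calibration, procedures and predictive systems}

We use the terminology of \citet{Allen2025}.

\begin{defn}\label{def:cal}
Let $F$ be a random distribution function (CDF) and $Y$ a real-valued outcome.
\begin{enumerate}
\item[a)] $F$ is \emph{probabilistically calibrated} if $\prob(F(Y)\le\alpha)\le\alpha\le\prob(F(Y-)<\alpha)$ for all $\alpha\in(0,1)$.
\item[b)] $F$ is \emph{isotonically calibrated} if, for all $y\in\R$,
\[
\prob(Y\le y\mid F(y))=F(y)\quad\text{and}\quad \E\big[(F(y)-\one\{Y\le y\})\one\{F\in\mathcal U\}\big]\le0
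\]
for every Borel set $\mathcal U$ of CDFs that is an upper set in the stochastic order.
\item[c)] $F$ is \emph{auto-calibrated} if $\prob(Y\le y\mid F)=F(y)$ for all $y\in\R$.
\end{enumerate}
\end{defn}

Part b) spells out the condition $\prob(Y>y\mid\mathcal A(F))=1-F(y)$ of \citet{ArnoldZiegel2025}, where $\mathcal A(F)$ is the $\sigma$-lattice generated by $F$.

Let $\X$ be the covariate space. A \emph{procedure} $G$ measurably assigns a CDF $G^Q_x$ to each finitely supported distribution $Q$ on $\X\times\R$ and each covariate value $x$ in its support. It is \emph{calibrated} in one of the three senses if $G^Q_X$ is calibrated for $Y$ in that sense whenever $(X,Y)\sim Q$. This is an in-sample property.

A \emph{predictive system} $\Pi$ is the band between increasing functions $\Pi_\ell\le\Pi_u$ from $\R$ to $[0,1]$ with $\Pi_\ell(-\infty)=0$ and $\Pi_u(\infty)=1$. Its \emph{thickness} $\thick(\Pi)$ is the infimum of all numbers that bound $\Pi_u-\Pi_\ell$ outside a finite set. A random predictive system \emph{contains} a calibrated CDF if there is a calibrated $F$, possibly on an extension of the probability space, with $\Pi_\ell\le F\le\Pi_u$ almost surely.

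\subsection{Censoring mechanisms}

Consider $n+1$ units with covariate-outcome pairs $Z_i=(X_i,Y_i)$, where $Y_i\le\tau$ for a known $\tau\in(-\infty,\infty]$. If follow-up ends at a finite horizon, then $\tau$ is that horizon and $Y_i$ is the event time capped at $\tau$. Each training unit $i\le n$ has a censoring time $C_i\in(-\infty,\infty]$. We observe $X_1,\dots,X_{n+1}$ and
\[
W_i=\min\{Y_i,C_i\},\qquad \Delta_i=\one\{Y_i\le C_i\},\qquad i=1,\dots,n,
\]
and we wish to predict the uncensored outcome $Y_{n+1}$.

Fix a feature map $\phi:\X\to\R^d$ and a tolerance $\rho\ge0$, and write $\phi_i=\phi(X_i)$. The measures in the following assumption are carried by $(-\infty,\tau)$ and have finite variation on sets that are bounded above. For such a measure, $\Lambda(t)$ stands for $\Lambda((-\infty,t])$.

\begin{ass}\label{ass:cens}
The pairs $Z_1,\dots,Z_{n+1}$ are exchangeable. Given these pairs, $C_1,\dots,C_n$ are independent, and
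\[
\prob(C_i\ge t\mid Z_1,\dots,Z_{n+1})=\exp(-\Lambda_i(t))\quad\text{for all real }t\le\tau,
\]
where $\Lambda_i=\Lambda(\,\cdot\mid Z_i)$ is a measure without atoms. There are a vector $B$ of $d$ signed measures and a measure $\nu$ of total mass at most $\rho$ such that, almost surely,
\begin{equation}\label{eq:model}
|\Lambda_i(\dd t)-\phi_i^\top B(\dd t)|\le\nu(\dd t),\qquad i=1,\dots,n+1.
\end{equation}
\end{ass}

The forecaster knows $\tau$, $\phi$ and $\rho$, but not $\Lambda$, $B$ or $\nu$. The central case is $\rho=0$, which is Aalen's additive hazards model. Constant features give completely independent censoring, and indicators give censoring that varies over strata or overlapping groups. Polynomials or splines allow it to vary with continuous covariates. A positive $\rho$ accommodates nonlinear models (Examples \ref{ex:cox} and \ref{ex:holder}) and informative censoring, since $\Lambda_i$ may then depend on $Y_i$.

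Simply inserting estimated weights into the argument for complete data does not work.

\begin{exmp}\label{ex:fail}
Let $n=1$, and let $(Y_1,Y_2)$ be a random ordering of $(1,2)$. Independently, let $C_1$ be uniform on $(1,2)$ with probability $q\in(0,1)$, and infinite otherwise. Add the true outcome $Y_2$ to the data and compute the Kaplan--Meier estimate. It is uniform on $\{1,2\}$ exactly when $Y_1$ is uncensored. Given this forecast, the probability that $Y_2=1$ is $(1-q)/(2-q)$ rather than $1/2$.
\end{exmp}

\subsection{Completions of censored data}

The difficulty in Example \ref{ex:fail} is that the test unit is exempt from censoring. The total censoring intensity in the sample therefore depends, in an unknown way, on which unit is the test unit. We remove this dependence by accepting each censoring event only with a certain probability.

For a set $S$ of units, the \emph{hat matrix} of $S$ is the orthogonal projection of $\R^S$ onto $\{(\phi_i^\top b)_{i\in S}:b\in\R^d\}$. Its diagonal entries, the leverages, equal $\sup_b(\phi_i^\top b)^2/\sum_{k\in S}(\phi_k^\top b)^2$ with $0/0=0$, so they decrease as $S$ grows. Hence every $R\subseteq\{1,\dots,n+1\}$ has a largest subset $R^\circ$, possibly empty, all of whose leverages are at most $1/2$. Let $(h_{ij})$ be the hat matrix of $R^\circ$, and put $g_i=\max_{j\in R^\circ}|h_{ij}|$. For all $i,j\in\{1,\dots,n+1\}$, define
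\begin{equation}\label{eq:a}
a_i(R)=\begin{cases}1-g_i,&i\in R^\circ,\\0,&\text{otherwise},\end{cases}
\qquad
a_{ij}(R)=\begin{cases}a_i(R)+a_j(R)\dfrac{h_{ij}-\one\{i=j\}}{1-h_{jj}},&i,j\in R^\circ,\\ a_i(R),&\text{otherwise}.\end{cases}
\end{equation}
The number $a_{ij}(R)$ will be the probability of accepting the censoring of unit $i$ when $R$ is the set of units at risk and $j$ is the test unit.

\begin{lemma}\label{lem:balance}
For all $R$, $i$ and $j$, we have $0\le a_{ij}(R)\le1$, $a_{jj}(R)=0$, and
\begin{equation}\label{eq:balance}
\sum_{i=1}^{n+1}a_{ij}(R)\phi_i=\sum_{i=1}^{n+1}a_i(R)\phi_i .
\end{equation}
Moreover, $a_{ij}(R)\ge1-2g_i$ if $i\in R^\circ$ and $j\ne i$.
\end{lemma}

Thus the test unit is never censored, and yet, in the additive model, the total intensity of accepted censoring events is the same for every $j$, whatever $B$ may be. We do not know what would have happened to a unit whose censoring is overruled. We therefore try all possibilities, just as for the test outcome.

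Consider a data set $D=(X_i,W_i',\Delta_i')_{i=1}^{n+1}$ with real $W_i'\le\tau$ and $\Delta_i'\in\{0,1\}$, where $W_i'<\tau$ if $\Delta_i'=0$. Its risk sets are $R'(t)=\{i:W_i'\ge t\}$. Define
\begin{equation}\label{eq:w}
w_j(D)=\prod_{i:\Delta_i'=0}a_{ij}(R'(W_i')),\qquad
\ell(D)=\max_{j}\max_{t<\tau}\sum_{i=1}^{n+1}\big|a_{ij}(R'(t))-a_i(R'(t))\big|.
\end{equation}
Censored units have weight zero, because $a_{jj}=0$. Let $U_1,\dots,U_n$ be independent standard uniform variables, drawn by the forecaster independently of everything else.

\begin{defn}\label{def:comp}
Call a unit $i\le n$ \emph{released} in $D$ if $\Delta_i=0$ and $U_i>a_{i,n+1}(R'(W_i))$. The data set $D$ is a \emph{completion} of the observed data if $w_{n+1}(D)>0$, every released unit has $W_i'>W_i$, and every other unit $i\le n$ has $(W_i',\Delta_i')=(W_i,\Delta_i)$.
\end{defn}

\begin{exmp}
Let $\phi\equiv1$ and $i\in R$. Then $a_{ij}(R)=1$ for $j\in R\setminus\{i\}$, and $a_{ij}(R)=1-1/|R|$ for $j\notin R$. No unit is released while the test unit is at risk. Afterwards, each censored unit is released with probability $1/|R|$. Without ties, the normalized weights in \eqref{eq:w} are the Kaplan--Meier weights of $D$, so \eqref{eq:a} can be viewed as a regression version of the redistribution rule of \citet{Efron1967}.
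\end{exmp}

\subsection{In-sample calibration gives exact guarantees under censoring}

Let $\Q$ be the set of all probability distributions of the form
\begin{equation}\label{eq:Q}
Q\ \propto\ \sum_{j=1}^{n+1}e^{\xi_j}w_j(D)\,\delta_{(X_j,W_j')},\qquad D\text{ a completion},\quad \max_j|\xi_j|\le\rho\,\ell(D).
\end{equation}
The factors $e^{\xi_j}$ play the role of the weight boxes of \citet{JonkersZiegel2026}. Here they only account for the deviation from the additive model, and they disappear when $\rho=0$. Given a procedure $G$, define the predictive system $\Pi$ by
\begin{equation}\label{eq:band}
\Pi_\ell(y)=\inf_{Q\in\Q}G^Q_{X_{n+1}}(y),\qquad \Pi_u(y)=\sup_{Q\in\Q}G^Q_{X_{n+1}}(y).
\end{equation}
It depends only on the observed data and on $U_1,\dots,U_n$. We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass:cens} holds, and let $\Pi$ be given by \eqref{eq:band}. Then $\Pi$ contains a predictive CDF $F^*$ for $Y_{n+1}$ with the following properties.
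\begin{enumerate}
\item[(i)] If $G$ is probabilistically calibrated, then so is $F^*$.
\item[(ii)] If $G$ is isotonically calibrated, then so is $F^*$.
\item[(iii)] If $G$ is auto-calibrated, then so is $F^*$.
\end{enumerate}
\end{thm}

The theorem needs no sample splitting, no stability of $G$, no bound on $B$, and no condition on the distribution of the features.

\begin{rem}[Complete data]
Take $\Lambda=0$, $\rho=0$ and $\tau=\infty$. The completions are then the training data together with an arbitrary point $(X_{n+1},y')$, and all weights equal one. Calibration of $G$ is only used at members of $\Q$, which are now ordinary empirical distributions. We thus recover Theorem 1 of \citet{Allen2025}, with the same hypotheses and the same band.
\end{rem}

The forecast in Theorem \ref{thm:main} is $F^*=G^{Q^*}_{X_{n+1}}$, with $Q^*$ as in the next proposition. As for complete data, the forecaster can compute the band but not $F^*$ itself.

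\begin{prop}\label{prop:key}
Under Assumption \ref{ass:cens}, on an extension of the probability space, there is a random distribution $Q^*$ such that, almost surely, $Q^*\in\Q$ and the conditional law of $Z_{n+1}$ given $Q^*$ is $Q^*$.
\end{prop}

\begin{rem}[Prediction intervals]
The interval from the upper $\alpha/2$-quantile of $\Pi_u$ to the lower $(1-\alpha/2)$-quantile of $\Pi_\ell$ contains the corresponding central interval of $F^*$. As in \citet[Theorem 5]{Allen2025}, it therefore covers $Y_{n+1}$ with probability at least $1-\alpha$. In case (iii), this holds conditionally on $F^*$.
\end{rem}

\begin{rem}[Two extensions]\label{rem:ext}
First, suppose that the pairs are independent, the training pairs are identically distributed, and the law of $Z_{n+1}$ has a known density $\lambda>0$ with respect to theirs. Theorem \ref{thm:main} then holds after multiplying $w_j(D)$ by $\lambda(X_j,W_j')$. Second, the features may be bounded measurable paths $t\mapsto\phi_i(t)$ that are observed until time $W_i$, such as disease markers that drive dropout. The paths are then regarded as part of $Z_i$ in Assumption \ref{ass:cens}. Theorem \ref{thm:main} holds if \eqref{eq:a} is evaluated with the features at the current time, and completions also impute the unobserved paths of the test unit and the released units.
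\end{rem}

\section{Examples of predictive systems}\label{sec:examples}

\subsection{Reduction to inverse probability of censoring weights}

A search over all completions can be avoided, because all members of $\Q$ are close to a standard estimator. Let $\tau<\infty$, and define
\[
M(t)=\sum_{i\le n:\,W_i\ge t}\phi_i\phi_i^\top,\qquad \eta=\max_{i\le n+1}\phi_i^\top M(\tau)^{-1}\phi_i .
\]
Suppose first that $M(\tau)$ is invertible and $\eta\le1/8$. Aalen's least squares estimator of $B$, and the resulting inverse probability of censoring weights \citep[see][]{Satten2001}, are
\[
\hat B(t)=\sum_{i:\,\Delta_i=0,\,W_i\le t}M(W_i)^{-1}\phi_i,\qquad v_i(t)=\exp\big(\phi_i^\top\hat B(t)\big).
\]
Put $V=\sum_{i\le n}\Delta_iv_i(W_i)$, $\bar v=\max_{i\le n+1}\sup_tv_i(t)$, and
\[
\hP=\frac1V\sum_{i=1}^n\Delta_iv_i(W_i)\,\delta_{(X_i,W_i)}.
\]
Let $n_0$ be the number of censored units, and let $K$ be the number of these with $U_i>1-2\eta$. Set
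\begin{equation}\label{eq:eps}
\kappa=(K+3)n_0\eta^2+2K\eta+(1+n\eta)\rho,\qquad \eps=1-\frac{e^{-2\kappa}V}{V+(K+1)\bar v}.
\end{equation}
If $M(\tau)$ is singular or $\eta>1/8$, set $\eps=1$, in which case $\hP$ plays no role.

\begin{prop}\label{prop:contam}
Every $Q\in\Q$ satisfies $Q\ge(1-\eps)\hP$ as measures.
\end{prop}

This suggests giving the test point mass $\eps$. Let $Q_{y'}=(1-\eps)\hP+\eps\delta_{(X_{n+1},y')}$, and define $\Pi^+$ by
\begin{equation}\label{eq:outer}
\Pi^+_\ell(y)=\inf_{y'\in\R}G^{Q_{y'}}_{X_{n+1}}(y),\qquad \Pi^+_u(y)=\sup_{y'\in\R}G^{Q_{y'}}_{X_{n+1}}(y).
\end{equation}
If $n_0=0$ and $\rho=0$, then \eqref{eq:eps} gives the familiar value $\eps=1/(n+1)$.

\subsection{Conformity measures, conformal binning and conformal IDR}\label{sec:three}

We apply \eqref{eq:outer} to the three procedures studied by \citet{Allen2025}. The score, the bins and the order below are fixed, or have been learned from independent data.

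\paragraph{Probabilistic calibration.} Let $A(x,y)$ be a conformity measure (CM) such that each $A(x,\cdot)$ is an increasing bijection of $\R$. The CM procedure $G^Q_x(y)=Q(A(X,Y)\le A(x,y))$ is probabilistically calibrated.

\paragraph{Auto-calibration.} Partition $\X$ into $m$ bins. The binning procedure $G^Q_x(y)=Q(Y\le y\mid X\in S)$, where $S$ is the bin of $x$, is auto-calibrated.

\paragraph{Isotonic calibration.} Given a partial order on $\X$, IDR \citep{Henzi2021} defines $x\mapsto1-G^Q_x(y)$ as the isotonic least squares regression of $\one\{Y>y\}$ on $X$ under $Q$. It is isotonically calibrated \citep{ArnoldZiegel2025}.

\begin{cor}\label{cor:outer}
For each of these procedures, $\Pi\subseteq\Pi^+$. Under Assumption \ref{ass:cens}, $\Pi^+$ therefore contains a CDF for $Y_{n+1}$ that is probabilistically calibrated, auto-calibrated, or isotonically calibrated, respectively.
\end{cor}

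In all three cases, the upper bound at $y$ is attained by any $y'\le y$ and the lower bound by any $y'>y$. Computing $\Pi^+$ thus takes one Aalen regression and, at each threshold, two weighted fits.

\section{Quantifying the cost of censoring}\label{sec:thick}

\subsection{Upper bounds on the thickness}

The guarantees above are informative only if the bands are narrow. We show that they are under the following condition, which is not needed for validity.

\begin{ass}\label{ass:reg}
The pairs $Z_i$ are independent and identically distributed, $\tau<\infty$, and the matrix $\Sigma=\E[\phi_1\phi_1^\top\one\{W_1=\tau\}]$ is invertible. For some $\gamma>0$ and $L<\infty$, almost surely,
\[
\exp(-\Lambda_1(\tau))\ge\gamma,\qquad \phi_1^\top\Sigma^{-1}\phi_1\le L.
\]
\end{ass}

\begin{thm}\label{thm:thick}
Suppose that Assumptions \ref{ass:cens} and \ref{ass:reg} hold, and let $r_n=L^3/(\gamma n)+L\rho$. There is a universal constant $c$ such that the following statements hold.
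\begin{enumerate}
\item[(i)] For the CM procedure, $\E\,\thick(\Pi^+)=\E\,\eps\le c\,r_n$.
\item[(ii)] For conformal binning with $m$ bins, $\E\,\thick(\Pi^+)\le c\,m\,r_n/\gamma^2$.
\item[(iii)] For conformal IDR on a real-valued index $\psi(X)$, we have $\E[\Pi^+_u(y)-\Pi^+_\ell(y)]\le c\sqrt{r_n}/\gamma^2$ for all $y\in\R$.
\end{enumerate}
\end{thm}

For $\rho=0$, the orders $1/n$ and $m/n$ in (i) and (ii) are the same as for complete data. The order in (iii) is $n^{-1/2}$. For comparison, \citet[Theorem 6]{Allen2025} bound the same quantity by $14n^{-1/6}$ for complete data that are merely exchangeable.

\begin{exmp}[Cox censoring]\label{ex:cox}
Let $\X=[-1,1]^p$ and $\Lambda(\dd t\mid x)=\exp(\beta^\top x)\Lambda_0(\dd t)$. Here $\beta$ and $\Lambda_0$ are unknown, but $\|\beta\|_1\le b$ and $\Lambda_0(\tau)\le b$ for a known $b$. Let $\phi$ consist of the monomials of degree less than $k$ in each coordinate. By Taylor's theorem, \eqref{eq:model} holds with $\rho=e^bb^{k+1}/k!$, so the calibration guarantees are exact.

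Suppose in addition that the pairs are independent and that $\prob(X_1\in\dd x,W_1=\tau)$ has a density bounded away from zero. The squares of the first $k$ orthonormal Legendre polynomials sum to at most $k^2/2$, so $L=O(k^{2p})$. For $k=\lceil\log n\rceil$, the tolerance $\rho$ decays faster than any power of $n$, and $r_n=O((\log n)^{6p}/n)$.
\end{exmp}

\begin{exmp}[Nonparametric censoring]\label{ex:holder}
Let $\phi$ consist of the indicators of $d$ cells that partition $\X$. Given the cells of all units, the units in the cell of $X_{n+1}$ satisfy Assumption \ref{ass:cens} with a constant feature. Apply conformal binning with a single bin to these units alone. Since auto-calibration is preserved under mixing, the band contains an auto-calibrated CDF.

Suppose in addition that the pairs are independent and that $\prob(W_1=\tau\mid X_1)$ and $\exp(-\Lambda_1(\tau))$ are bounded away from zero. If $n'$ training units fall in the cell of $X_{n+1}$, Theorem \ref{thm:thick} bounds the expected thickness by $O(1/(n'+1)+\rho)$, and averaging over $n'$ gives $O(d/n+\rho)$. For instance, let $\X=[0,1]^p$ and $|\Lambda(\dd t\mid x)-\Lambda(\dd t\mid x')|\le\|x-x'\|_\infty^s\nu_0(\dd t)$, with $s\in(0,1]$ and a bound on the mass of $\nu_0$ known. Cubes with side of order $n^{-1/(s+p)}$ give exact auto-calibration with expected thickness $O(n^{-s/(s+p)})$.
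\end{exmp}

\subsection{Lower bounds on the thickness}

The next result applies to any predictive system that is a measurable function of the observed data and of independent random numbers.

\begin{thm}\label{thm:lower}
Suppose that the values of $\phi$ span $\R^d$. Let $\Pi$ be a predictive system that contains an isotonically calibrated or auto-calibrated CDF for $Y_{n+1}$ whenever Assumption \ref{ass:cens} holds with $\rho=0$.
\begin{enumerate}
\item[(i)] Under every such law with outcomes bounded from below, $\E\,\thick(\Pi)\ge1/(n+1)$.
\item[(ii)] There is such a law, with independent pairs and with each training unit censored independently with probability $1/2$, under which
\[
\E\,\thick(\Pi)\ge\frac1{4e}\min\Big\{1,\frac d{n+1}\Big\}.
\]
\end{enumerate}
\end{thm}

By (i), the rate $1/n$ for conformal binning in the additive model is optimal. By (ii), so is the order $d/n$ in Example \ref{ex:holder} when $\rho=0$. Moreover, if $\X$ is infinite, a system that is valid under all conditionally independent censoring mechanisms satisfies the hypothesis for every $d$. Its worst-case expected thickness is then at least $1/(4e)$ for every $n$. This last consequence parallels the impossibility result for lower prediction bounds of \citet[Theorem 1]{Candes2023}.

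\section{Discussion}\label{sec:disc}

The passage from in-sample to conformal calibration requires neither complete outcomes nor known censoring weights. In the additive hazards model, the unknown coefficients can be eliminated exactly, and all three notions of calibration transfer to the test point. For the standard procedures, the resulting method is simple: weight the uncensored observations using Aalen's estimator, and give the test point mass $\eps$ in place of $1/(n+1)$.

Several questions remain open. The mass $\eps$ comes from worst-case estimates and may be conservative in moderate samples, and we have not studied it numerically. We do not claim that the factor $L^3$, the rate for IDR, or the nonparametric rate in Example \ref{ex:holder} is optimal. The tolerance $\rho$ has to be supplied by the user, and the censoring law may not have atoms before $\tau$. Finally, the thickness bounds cover baseline features only. It would be useful to extend them to the time-varying features of Remark \ref{rem:ext}.

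\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
We suppress $R$. The hat matrix is positive semidefinite, so $|h_{ij}|\le(h_{ii}h_{jj})^{1/2}\le1/2$. Hence $h_{ii}\le g_i\le1/2$ for $i\in R^\circ$, and in particular $a_i/(1-h_{ii})\le1$. For distinct $i,j\in R^\circ$, it follows that $|a_{ij}-a_i|\le|h_{ij}|\le g_i$, so $a_{ij}\in[1-2g_i,1]\subseteq[0,1]$. The remaining cases, and $a_{jj}=0$, are immediate from \eqref{eq:a}.

Equation \eqref{eq:balance} is trivial if $j\notin R^\circ$. If $j\in R^\circ$, it follows from $\sum_{i\in R^\circ}h_{ij}\phi_i=\phi_j$, which holds because the hat matrix is symmetric and fixes every vector $(\phi_i^\top b)_{i\in R^\circ}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: A random completion.} We extend the probability space so that it carries point processes $\mathcal N_1,\dots,\mathcal N_{n+1}$ on $(-\infty,\tau)\times(0,1)$ with two properties. Given $Z_1,\dots,Z_{n+1}$, they are independent Poisson processes with mean measures $\Lambda_i(\dd t)\,\dd u$. For $i\le n$, the earliest point of $\mathcal N_i$ is $(C_i,U_i)$ if $C_i<\tau$, and $\mathcal N_i$ is empty otherwise. By Assumption \ref{ass:cens}, this earliest point has the correct law, so it suffices to continue with fresh Poisson points after $C_i$. Almost surely, only finitely many points occur before $\max_iY_i$, and their times differ from each other and from all outcomes.

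Now let time increase. Unit $i$ is at risk at time $t$ if $Y_i\ge t$ and it has not been removed before $t$. Let $R^*(t)$ be the set of units at risk. At a point $(t,u)$ of $\mathcal N_i$, remove unit $i$ if $u\le a_{i,n+1}(R^*(t))$. Only units at risk can be removed, and unit $n+1$ never is. Let $D^*$ be the data set that records $(X_i,t,0)$ if unit $i$ is removed at time $t$, and $(X_i,Y_i,1)$ otherwise. Its risk sets are $R^*(t)$.

Almost surely, $D^*$ is a completion. Indeed, if $\Delta_i=1$, then $\mathcal N_i$ has no point before $Y_i$, and unit $i$ keeps its observed record. If $\Delta_i=0$, then the earliest point is $(W_i,U_i)$. The unit is removed at that point if it is not released, and otherwise it stays at risk beyond $W_i$. Finally, every removal has $0<u\le a_{i,n+1}(R^*(t))$, so $w_{n+1}(D^*)>0$.

\emph{Step 2: Hiding the test unit.} Let $\pi$ be a uniformly random permutation of $\{1,\dots,n+1\}$, independent of everything else. Put $\tilde Z_i=Z_{\pi(i)}$ and $J=\pi^{-1}(n+1)$, so that $Z_{n+1}=\tilde Z_J$. By exchangeability, $\tilde Z=(\tilde Z_1,\dots,\tilde Z_{n+1})$ is independent of $\pi$. Hence $J$ is uniform given $\tilde Z$. We mark all relabeled objects with a tilde. Given $(\tilde Z,\pi)$, the relabeled point processes are independent Poisson processes with mean measures $\tilde\Lambda_i(\dd t)\,\dd u$, where $\tilde\Lambda_i=\Lambda(\,\cdot\mid\tilde Z_i)$. The definitions in \eqref{eq:a} commute with relabeling. Therefore the relabeled data set $\tilde D$ is generated as in Step 1, with $J$ in place of $n+1$.

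\emph{Step 3: The likelihood.} Let $H=((t_1,i_1),\dots,(t_k,i_k))$, with $t_1<\dots<t_k$, list the removal times and the removed units in $\tilde D$. Together, $\tilde Z$ and $H$ determine $\tilde D$ and its risk sets $\tilde R(t)$. Condition on $\tilde Z$ and $J=j$. Between two removals, the risk set evolves deterministically, and by Poisson thinning, unit $i$ is removed with intensity $a_{ij}(\tilde R(t))\tilde\Lambda_i(\dd t)$. We multiply the conditional densities of the successive removals and the probability that no further removal occurs; this is the usual point process likelihood \citep[Section II.7]{Andersen1993}. It shows that $H$ has density
\[
p_j=\prod_{l=1}^ka_{i_lj}(\tilde R(t_l))\,\exp\Big(-\sum_{i=1}^{n+1}\int a_{ij}(\tilde R(t))\,\tilde\Lambda_i(\dd t)\Big)
\]
with respect to the measure that equals $\prod_l\tilde\Lambda_{i_l}(\dd t_l)$ for each $k$ and $(i_1,\dots,i_k)$. This dominating measure does not depend on $j$. The product in $p_j$ is $w_j(\tilde D)$. Thus, up to a positive factor that does not depend on $j$,
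\[
p_j\ \propto\ e^{\xi_j}w_j(\tilde D),\qquad \xi_j=\sum_{i=1}^{n+1}\int\big(a_i(\tilde R(t))-a_{ij}(\tilde R(t))\big)\tilde\Lambda_i(\dd t).
\]
By \eqref{eq:balance}, $\xi_j$ is unchanged when each $\tilde\Lambda_i$ is replaced by $\tilde\Lambda_i-\tilde\phi_i^\top B$. Hence \eqref{eq:model} gives $|\xi_j|\le\rho\,\ell(\tilde D)$.

\emph{Step 4: Bayes' rule.} Since $J$ is uniform given $\tilde Z$, the probability $\prob(J=j\mid\tilde Z,H)$ is proportional to $e^{\xi_j}w_j(\tilde D)$. The conditional law of $Z_{n+1}=\tilde Z_J$ given $(\tilde Z,H)$ is therefore
\[
Q^*\ \propto\ \sum_{j=1}^{n+1}e^{\xi_j}w_j(\tilde D)\,\delta_{\tilde Z_j}.
\]
As $Q^*$ is a function of $(\tilde Z,H)$, it is also the conditional law of $Z_{n+1}$ given $Q^*$. A unit with positive weight has not been removed, so its recorded time in $\tilde D$ is its outcome. Undoing the relabeling shows that $Q^*$ has the form \eqref{eq:Q} with $D=D^*$.
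\end{proof}

The same proof covers Remark \ref{rem:ext}. In the first extension, $\prob(J=j\mid\tilde Z)$ is proportional to $\lambda(\tilde Z_j)$, and this factor carries through Step 4. In the second, the acceptance probabilities are deterministic functions of time and of the risk set once $\tilde Z$ is given, and \eqref{eq:balance} is applied at each time $t$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:key}, $\Q$ is almost surely non-empty. The bounds in \eqref{eq:band} are then envelopes of CDFs, so they define a predictive system, and $F^*=G^{Q^*}_{X_{n+1}}$ lies between them. Given $Q^*=Q$, the pair $(F^*,Y_{n+1})$ has the law of $(G^Q_X,Y)$ with $(X,Y)\sim Q$, which is calibrated in the same sense as $G$.

It remains to average over $Q^*$. Each notion in Definition \ref{def:cal} is a family of linear equalities and inequalities in the joint law of $(F,Y)$. This is clear for part a) and for the inequality in part b). The two conditional identities state that $\E[(F(y)-\one\{Y\le y\})\one_E]=0$ for all events $E=\{F(y)\in S\}$ and $E=\{F\in S\}$, respectively, with $S$ a Borel set. All these relations are preserved under mixtures, which proves (i)--(iii).
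\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:contam}]
We may assume that $M(\tau)$ is invertible and $\eta\le1/8$. Fix a completion $D$. For $t<\tau$, let $M'(t)=\sum_{i\in R'(t)}\phi_i\phi_i^\top$. Since $W_i'\ge W_i$ for $i\le n$, we have $M'(t)\succeq M(t)\succeq M(\tau)$. By the Cauchy--Schwarz inequality,
\[
|\phi_i^\top M'(t)^{-1}\phi_j|\le\eta\quad\text{and}\quad|\phi_i^\top M(t)^{-1}\phi_j|\le\eta\qquad\text{for all }i,j\le n+1.
\]
Hence $R'(t)^\circ=R'(t)$, with $h_{ij}=\phi_i^\top M'(t)^{-1}\phi_j$ and $g_i\le\eta$. It follows from \eqref{eq:a} that $\ell(D)\le1+n\eta$. By Lemma \ref{lem:balance}, a released unit has $U_i>1-2\eta$, so at most $K$ units are released. Consequently, $M'(t)-M(t)$ is a sum of at most $K+1$ matrices $\phi_k\phi_k^\top$. The identity $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$ now gives
\begin{equation}\label{eq:resolvent}
\big|\phi_i^\top M(t)^{-1}\phi_j-\phi_i^\top M'(t)^{-1}\phi_j\big|\le(K+1)\eta^2 .
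\end{equation}

Divide all weights $w_j(D)$ by the common positive factor $\prod_{i:\Delta_i'=0}a_i(R'(W_i'))$, and call the results $\bar w_j$. For $\Delta_j'=1$,
\[
\log\bar w_j=\sum_{i:\,\Delta_i'=0,\,W_i'\le W_j'}\log(1+b_{ij}h_{ij}),\qquad b_{ij}=\frac{a_j}{a_i(1-h_{jj})}\in\Big[1-\eta,\frac1{1-\eta}\Big],
\]
where the $i$th term is evaluated at $R'(W_i')$. We have $|b_{ij}h_{ij}-h_{ij}|\le8\eta^2/7$ and $|b_{ij}h_{ij}|\le8\eta/7\le1/7$. Since $|\log(1+x)-x|\le7x^2/12$ for $|x|\le1/7$, each of the at most $n_0$ terms differs from $h_{ij}$ by at most $2\eta^2$.

Next compare the sum of these $h_{ij}$ with $\phi_j^\top\hat B(W_j')$. Censored units that are not released appear in both sums or in neither, and their terms are compared by \eqref{eq:resolvent}. Released units contribute at most $K\eta$ in absolute value to each sum. Including the factor $e^{\xi_j}$, we obtain
\[
\big|\log(e^{\xi_j}\bar w_j)-\log v_j(W_j')\big|\le2n_0\eta^2+(K+1)n_0\eta^2+2K\eta+(1+n\eta)\rho=\kappa .
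\]
The units with $\Delta_j'=1$ are the uncensored training units, whose records are unchanged, and at most $K+1$ others. Thus the measure $\sum_je^{\xi_j}\bar w_j\delta_{(X_j,W_j')}$ is at least $e^{-\kappa}V\hP$ and has total mass at most $e^\kappa(V+(K+1)\bar v)$. Normalizing proves the claim.
\end{proof}

We use two classical facts about isotonic regression \citep[Section 1.4]{Robertson1988}. Let $f_Q$ be the isotonic regression of $\one\{Y>y\}$ on $X$ under a finitely supported $Q$. First, for $x$ in the support,
\begin{equation}\label{eq:minmax}
f_Q(x)=\max_{\mathcal U\ni x}\ \min_{\mathcal L\ni x}\ Q(Y>y\mid X\in\mathcal U\cap\mathcal L),
\end{equation}
where $\mathcal U$ ranges over upper sets and $\mathcal L$ over lower sets. Second, for all such sets and all $\theta\in\R$,
\begin{equation}\label{eq:level}
Q(Y>y\mid X\in\mathcal U,\,f_Q(X)\le\theta)\le\theta,\qquad Q(Y>y\mid X\in\mathcal L,\,f_Q(X)>\theta)\ge\theta,
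\end{equation}
whenever the conditioning event has positive probability.

\begin{proof}[Proof of Corollary \ref{cor:outer}]
Let $Q\in\Q$. By Proposition \ref{prop:contam}, $Q$ is the sum of $(1-\eps)\hP$ and a measure of mass $\eps$. For the CM procedure, this measure contributes between $0$ and $\eps$ to $G^Q_{X_{n+1}}(y)$. The two extremes are attained by $Q_{y'}$ with $y'>y$ and $y'\le y$, respectively.

For any set $S\ni X_{n+1}$, there are $0\le q_1\le q\le\eps$ such that
\[
Q(Y\le y\mid X\in S)=\frac{(1-\eps)\hP(Y\le y,X\in S)+q_1}{(1-\eps)\hP(X\in S)+q}.
\]
This ratio is largest for $q_1=q=\eps$ and smallest for $q_1=0$, $q=\eps$. These are the values under $Q_{y'}$ with $y'\le y$ and $y'>y$, simultaneously for all $S$. The claim follows directly for binning, and from \eqref{eq:minmax} for IDR.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thick}]
Below, $c$ denotes universal constants. The construction is invariant under invertible linear transformations of $\phi$, so we take $\Sigma=I$. Then $|\phi_i|^2\le L$, and $1\le d=\operatorname{tr}\Sigma\le L$. We may assume that $r_n\le1/16$, as the bounds are otherwise trivial. In particular, $n\ge16L$ and $L\rho\le1$.

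\emph{A good event.} By independence, $\E\|M(\tau)/n-I\|_F^2\le L^2/n$ in the Frobenius norm. Hence $M(\tau)\succeq nI/2$ with probability at least $1-4L^2/n$. Let $N_i(t)=\one\{W_i\le t,\Delta_i=0\}$, and use the filtration generated by these processes and by $Z_1,\dots,Z_n$. The $N_i$ have continuous compensators $\int_{-\infty}^t\one\{W_i\ge s\}\Lambda_i(\dd s)$ and no common jumps. Therefore
\[
\Xi(t)=\sum_{i=1}^n\int_{-\infty}^t\one\{M(s)\succeq nI/2\}\,M(s)^{-1}\phi_i\,\big(N_i(\dd s)-\one\{W_i\ge s\}\Lambda_i(\dd s)\big)
\]
is a sum of $n$ orthogonal martingales. Each has at most one jump, and its predictable integrand has norm at most $2\sqrt L/n$. Thus $\E|\Xi(\tau)|^2\le4L/n$. By Doob's inequality, the event
\[
\mathcal E=\Big\{M(\tau)\succeq nI/2,\ \sup_{t\le\tau}|\Xi(t)|\le L^{-1/2}\Big\}
\]
has $\prob(\mathcal E^c)\le8L^2/n\le8r_n$. All quantities to be bounded are at most one, so it suffices to work on $\mathcal E$. There, $\eta\le2L/n\le1/8$, and both $\mathcal E$ and $\hP$ depend only on the training units.

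On $\mathcal E$, for $t\le\tau$,
\[
\hat B(t)-B(t)-\Xi(t)=\sum_{i=1}^n\int_{-\infty}^t\one\{W_i\ge s\}M(s)^{-1}\phi_i\,(\Lambda_i-\phi_i^\top B)(\dd s),
\]
which has norm at most $2\sqrt L\rho$. Hence $|\phi_j^\top\hat B(t)-\Lambda_j(t)|\le1+2L\rho+\rho\le4$ for all $j\le n+1$. As $0\le\Lambda_j(t)\le\log(1/\gamma)$, we obtain $e^{-4}\le v_j(t)\le e^4/\gamma$. For $S\subseteq\X$, let $n_S$ be the number of uncensored training units with $X_i\in S$. Then
\begin{equation}\label{eq:mass}
\hP(X\in S)\ge e^{-8}\gamma\,n_S/n\ \text{ on }\mathcal E,\qquad \prob(X_1\in S,\Delta_1=1)\ge\gamma\,\prob(X_1\in S).
\end{equation}

\emph{Part (i).} The proof of Corollary \ref{cor:outer} shows that the thickness is $\eps$. On $\mathcal E$, we have $K\le\bar K=\#\{i\le n:U_i>1-4L/n\}$, where $\bar K$ is independent of the data and has mean $4L$. Since $\operatorname{tr}M(\tau)\ge n/2$, at least $n/(2L)$ units have $W_i=\tau$. These units are uncensored, so $V\ge e^{-4}n/(2L)$. Consequently, on $\mathcal E$,
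\[
\eps\le2\kappa+\frac{(K+1)\bar v}V\le\bar\eps:=c\Big(\frac{(\bar K+1)L^2}{\gamma n}+L\rho\Big).
\]
We take $c\ge1$, so that $n\bar\eps\ge1$. The variable $\bar\eps$ is independent of the data and satisfies $\E\,\bar\eps\le c\,r_n$, which proves (i).

\emph{Part (ii).} If $X_{n+1}$ falls in the bin $S$, then by \eqref{eq:mass}, on $\mathcal E$,
\[
\thick(\Pi^+)=\frac\eps{(1-\eps)\hP(X\in S)+\eps}\le\min\Big\{1,\frac{\bar\eps}{\hP(X\in S)}\Big\}\le\frac{c\,n\bar\eps}{\gamma(n_S+1)}.
\]
The count $n_S$ is binomial with success probability at least $\gamma\,\prob(X_1\in S)$. Therefore
\[
\prob(X_{n+1}\in S)\,\E\Big[\frac1{n_S+1}\Big]\le\frac1{\gamma(n+1)}.
\]
As $\bar\eps$, $n_S$ and $X_{n+1}$ are independent, summing over the $m$ bins proves (ii).

\emph{Part (iii).} Fix $y$ and put $\beta=\sqrt{r_n}\ge n^{-1/2}$. Write $T=\psi(X)$ and $T_i=\psi(X_i)$, and let $f$ be the isotonic regression of $\one\{Y>y\}$ on $T$ under $\hP$. For $\theta\in[0,1]$, define
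\[
I_\theta=\big\{t\in\R:\ \hP(T\ge t,\,f(T)\le\theta)<\beta\ \text{ and }\ \hP(T\le t,\,f(T)>\theta)<\beta\big\}.
\]
The first probability decreases in $t$ and the second increases, so $I_\theta$ is an interval. Apply the first condition at the smallest atom in $I_\theta$ with $f\le\theta$, and the second at the largest atom in $I_\theta$ with $f>\theta$, if such atoms exist. This gives $\hP(T\in I_\theta)\le2\beta$.

Let $Q=Q_{y'}$ for any $y'$. If an interval $I$ has $\hP(T\in I)\ge\beta$, then $Q(Y>y\mid T\in I)$ and $\hP(Y>y\mid T\in I)$ differ by at most $\eps/\beta$. Suppose that the first condition fails at $t=T_{n+1}$, and let $b$ be the largest atom with $f(b)\le\theta$. Then $b\ge T_{n+1}$. For every $a\le T_{n+1}$, the interval $[a,b]$ has $\hP$-mass at least $\beta$, and $\hP(Y>y\mid T\in[a,b])\le\theta$ by \eqref{eq:level}. So \eqref{eq:minmax} yields $f_Q(T_{n+1})\le\theta+\eps/\beta$. Symmetrically, if the second condition fails at $T_{n+1}$, then $f_Q(T_{n+1})\ge\theta-\eps/\beta$.

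It follows that $T_{n+1}\in I_\theta$ whenever $1-\Pi^+_u(y)+\eps/\beta<\theta<1-\Pi^+_\ell(y)-\eps/\beta$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:idr}
\Pi^+_u(y)-\Pi^+_\ell(y)\le\frac{2\bar\eps}\beta+\int_0^1\one\{T_{n+1}\in I_\theta\}\,\dd\theta .
\end{equation}
Let $\Gamma_n$ be the supremum over intervals $I$ of $|n^{-1}\#\{i\le n:T_i\in I,\Delta_i=1\}-\prob(T_1\in I,\Delta_1=1)|$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\,\Gamma_n\le cn^{-1/2}\le c\beta$. Since $T_{n+1}$ is independent of the training units, \eqref{eq:mass} implies that, on $\mathcal E$,
\[
\prob(T_{n+1}\in I_\theta\mid\text{training units})\le\frac1\gamma\Big(\frac{2e^8\beta}\gamma+\Gamma_n\Big).
\]
Taking expectations in \eqref{eq:idr} gives the bound $c\,r_n/\beta+c\beta/\gamma^2$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Both notions of calibration imply $\prob(Y_{n+1}\le y\mid F(y))=F(y)$. In particular, under every law in the model,
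\begin{equation}\label{eq:marg}
\E\,\Pi_\ell(y)\le\prob(Y_{n+1}\le y)\le\E\,\Pi_u(y),\qquad y\in\R.
\end{equation}
Let $\prob_0$ be a law in the model under which all outcomes are at least $y_0+1$. By \eqref{eq:marg} and monotonicity, $\Pi_\ell$ vanishes on $[y_0,y_0+1)$ almost surely. Hence $\thick(\Pi)\ge\Pi_u(y_0)$, and it suffices to bound $\E_0\Pi_u(y_0)$ from below.

For (i), draw the pairs from $\prob_0$, replace the outcome of a uniformly chosen unit by $y_0$, and apply the same censoring hazards, which depend only on the covariates. The resulting law satisfies Assumption \ref{ass:cens}. Let $F$ be a calibrated CDF in $\Pi$ under this law. Given $Y_{n+1}=y_0$, the observed data are distributed as under $\prob_0$. With the convention $0/0=0$,
\[
\frac1{n+1}\,\E_0\Big[\frac1{\Pi_u(y_0)}\Big]\le\E\Big[\frac{\one\{Y_{n+1}\le y_0\}}{F(y_0)}\Big]=\prob(F(y_0)>0)\le1 .
\]
Jensen's inequality gives $\E_0\Pi_u(y_0)\ge1/(n+1)$.

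For (ii), shift time so that $\tau=2$ if $\tau$ is finite. Choose $x_1,\dots,x_d$ with linearly independent features. For covariates restricted to these values, every choice of $d$ hazards is additive. Say that a value $x_k$ has \emph{level} $q\in[0,1)$ if, given $X_i=x_k$, the time $C_i$ is uniform on $(0,1)$ with probability $q$ and infinite otherwise. Let $p=1/\max\{d,n+1\}$. Under $\prob_0$, let the covariates be independent, with probability $p$ on each of $x_1,\dots,x_{d-1}$ and the remaining mass on $x_d$. Let all outcomes equal $2$ and all levels equal $1/2$, and take $y_0=1$. The case $d=1$ follows from (i), so let $d\ge2$.

For $\zeta\in(0,1)$, define a second law as follows. Draw $X_1,\dots,X_{n+1}$ as under $\prob_0$. For each value that occurs exactly once among them, toss a fair coin. On heads, give that value outcome $1$ and level $1-\zeta$. On tails, give it outcome $2$ and level $0$. All other values keep outcome $2$ and level $1/2$. Given the multiset of covariates and the coins, Assumption \ref{ass:cens} holds with $\rho=0$. Averaging \eqref{eq:marg} yields
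\[
\E\,\Pi_u(1)\ge\frac12\,\prob\big(X_{n+1}\notin\{X_1,\dots,X_n\}\big)\ge\frac{(d-1)p(1-p)^n}2\ge\frac{dp}{4e}.
\]
The observed data under this law are within total variation distance $n\zeta$ of those under $\prob_0$. To see this, couple the coin of each training unit that has one with its censoring indicator under $\prob_0$. The observations then differ only if a training unit with outcome $1$ escapes censoring. Letting $\zeta\to0$ gives $\E_0\Pi_u(1)\ge dp/(4e)$, and $dp=\min\{1,d/(n+1)\}$.
\end{proof}

\end{document}
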